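# Understanding the Computational Limit of Instance-Level Label Noise: Exact Error Floors and Optimal Treatments

Claude

*Autonomous unpublished manuscript*

## Abstract

Popular treatments of label noise serve rare instances worse than frequent ones. We ask how much of this disparity every efficient algorithm must incur, and answer exactly when the true classifier is linear. Suppose each instance carries $l$ independent labels, flipped at an unknown instance-dependent rate of at most $\eta<1/2$. With unlimited computation, the clean error can be driven to zero even for $l=1$. We show that the best error achievable in polynomial time is
$$\min\Big\{\frac12,\ \frac{2}{1+T_l(2/\eta-3)}\Big\},$$
where $T_l$ is the Chebyshev polynomial of degree $l$. A new loss correction attains this value. The matching lower bound holds under the subexponential hardness of Learning with Errors, and unconditionally for statistical query algorithms. At high noise, reaching error $\varepsilon$ therefore takes $\Theta(\log(1/\varepsilon)/\sqrt{1-2\eta})$ labels per instance, whereas majority voting takes $\Theta(\log(1/\varepsilon)/(1-2\eta)^2)$. The formula is a special case of one that covers every instance-dependent noise model with two true classes and finitely many possible annotations. In particular, such noise can be removed efficiently if and only if it admits a one-sided form of loss correction.

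## 1. Introduction

An instance that occurs $l$ times in a training set comes with $l$ noisy labels. Liu (2021) studied what loss correction, label smoothing and peer loss do with these labels when the trained model memorizes. That analysis found a *disparate treatment*: the methods work when $l$ is large, and fail with substantial probability when $l$ is small. It suggested handling the two regimes differently and collecting extra labels for rare instances.

This leaves two questions. The first is whether the disparity belongs to the problem or to the three methods. The analysis uses the unstructured domain of Feldman (2020), where one instance says nothing about another. If the true labels follow a simple rule, a learner can pool evidence across instances, and statistically one label per instance is enough (Massart & Nédélec, 2006). The second question is what the best treatment of $l$ labels is when their noise rate is unknown.

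We answer both for linear classifiers. The disparity survives, for a computational reason. Each $l$ has an error floor that no efficient learner can pass, however large its polynomial sample. Our contributions are as follows.

- For any noise model, we measure how much of one class can hide inside the other, and prove that efficient learners must misclassify that much (Theorem 3).
- We show that the dual of this quantity is a loss correction, and that training with it reaches the floor (Lemma 2, Theorems 4 and 5). This identifies the noise models that can be removed efficiently (Corollary 1).
- We compute the floor and the optimal loss for $l$ labels in closed form (Theorem 6). We compare them with per-label losses and majority voting (Corollary 2), and derive the learning curve when repetitions arise from ordinary sampling (Corollary 3).

The proofs are collected in the Appendix.

### 1.1 Related works

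**Loss correction and repeated labels.** Unbiased loss correction needs the noise rates (Natarajan et al., 2013; van Rooyen & Williamson, 2018). Peer loss (Liu & Guo, 2020) and label smoothing (Lukasik et al., 2020) do not. Liu et al. (2023) showed that three labels per instance identify an instance-dependent transition matrix. Our results show that no constant number of labels suffices for efficient learning to vanishing error. Repeated flips of many coins have also been used to estimate properties of the population of their biases (Tian et al., 2017; Lee & Valiant, 2021). As in that work, we use the fact that $l$ flips give unbiased estimates of polynomials of degree $l$.

**Linear classifiers with one noisy label.** Constant-rate noise can be removed in polynomial time (Blum et al., 1998). Under instance-dependent rates bounded by $\eta$, known as Massart noise, Diakonikolas et al. (2019) obtained error $\eta+\varepsilon$ with respect to the *noisy* labels. This implies the case $l=1$ of our upper bound. Our optimization routines come from that line of work. They are inverse-margin reweighting (Chen et al., 2020; Chandrasekaran et al., 2024; Diakonikolas & Zarifis, 2024) and Forster transforms (Diakonikolas et al., 2021; 2023). What is new on the algorithmic side is the loss supplied to them, and its optimality.

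**Hardness.** For one label, Diakonikolas & Kane (2022) proved a statistical query lower bound, which Nasser & Tiegel (2022) sharpened to noisy error $\eta-o(1)$. Diakonikolas et al. (2022) ruled out noisy error better than $\Omega(\eta)$ under Learning with Errors (LWE), building on Bruna et al. (2021) and Gupte et al. (2022). Our Lemma 1 borrows their devices of rejection sampling, random periods and removal of boundary zones. Its nested arrangement of periods avoids their constant-factor loss. For constant-rate multiclass noise, Diakonikolas et al. (2025) proved statistical query hardness for certain singular transition matrices. We know of no earlier determination of the efficiently achievable error for $l\ge2$, or for general instance-dependent noise models.

### 1.2 Overview of the main results: the exact value of $l$ noisy labels

**Theorem 1 (Error floor, informal).** *Let the true classifier be linear, and let each instance carry $l$ labels with an unknown noise rate of at most $\eta$. The best clean error that polynomial-time algorithms can guarantee, up to an arbitrarily small slack, is*
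$$F_l(\eta):=\min\Big\{\frac12,\ \frac{2}{1+T_l(2/\eta-3)}\Big\}.$$

Before the cap at $1/2$, the first two values are $\eta/(1-\eta)$ and $\eta^2/(2-3\eta)^2$. A second label does nothing for a majority vote. Yet at $\eta=0.2$ it lowers the floor from $25\%$ to about $2\%$.

**Theorem 2 (Loss correction is optimal, informal).** *Fix any noise model. Consider losses whose expectation is at least $1$ for a wrong prediction and lies in $[0,a]$ for a correct one. The best clean error that polynomial-time algorithms can guarantee is the infimum of the feasible values of $a$, capped at $1/2$.*

Both lower bounds use Assumption 1 below. For statistical query algorithms they need no assumption.

## 2. Formulation

Instances $x\in\mathbb R^d$ are drawn from an unknown distribution $\mathcal D$. The true label is $f(x)=\operatorname{sign}\langle w^*,x\rangle$, where $\langle w^*,x\rangle\ne0$ almost surely. The problem has *margin* $\gamma$ if $\|w^*\|=1$, and almost surely $\|x\|\le1$ and $|\langle w^*,x\rangle|\ge\gamma$. A classifier $h$ may be nonlinear and randomized. Its clean generalization error is
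$$\mathsf{err}(h):=\mathbb P[h(x)\ne f(x)].$$

### 2.1 Noisy labels

**The $l$-label model.** Fix $\eta\in(0,1/2)$. Each instance has an unknown rate $e(x)\in[0,\eta]$. A training example consists of $x\sim\mathcal D$ and $l$ labels, each independently equal to $-f(x)$ with probability $e(x)$ and to $f(x)$ otherwise. This corresponds to the $l$-appearance instances of Liu (2021).

**General noise models.** A noise model $\mathcal Q$ consists of a finite set $O$ of annotations and two nonempty compact sets $Q_+,Q_-$ of distributions on $O$. A distribution of examples $(x,o)$ is *admissible* if the law of $o$ given $x$ belongs to $Q_{f(x)}$. Subject to this, the law may depend on $x$ arbitrarily. The learner knows $\mathcal Q$. We write $C_y$ for the convex hull of $Q_y$.

In the $l$-label model, $o$ is the number of positive labels and $Q_y$ is a set of binomial laws. Abstentions, confidence scores and correlated annotators also fit the definition.

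### 2.2 Efficient learners

A learner is *efficient* if it, and the classifier it returns, run in time polynomial in $d$ and the bit length of the examples. It *guarantees* error $\alpha$ if it achieves $\mathsf{err}(h)\le\alpha$ with probability at least $2/3$ on every admissible distribution. As in the cited work, computations described over the reals are understood to use polynomially many bits of precision.

A *statistical query* (SQ) learner (Kearns, 1998) sees no examples. It submits functions $G(x,o)\in[-1,1]$ and receives their expectations up to a tolerance.

For general algorithms we use the following assumption. A *null* pair $(u,b)$ is uniform on $(\mathbb R/\mathbb Z)^N\times\mathbb R/\mathbb Z$. A *planted* pair with secret $s\in\{\pm1\}^N$ has uniform $u$ and
$$b=\langle u,s\rangle+\xi \pmod 1,$$
where $\xi$ is an independent centered Gaussian with standard deviation $N^{-3}$.

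**Assumption 1 (LWE).** *No algorithm running in time $\exp(N^{0.6})$ distinguishes independent null pairs from independent planted pairs with a common uniformly random secret, with advantage $1/3$ for all large $N$.*

Diakonikolas et al. (2022), using Micciancio (2018) and Gupte et al. (2022), derive this from the standard subexponential LWE assumption with polynomial modulus. Their statement allows every exponent below $1$ and every inverse-polynomial noise level.

## 3. Impacts of Unknown Noise Rates

### 3.1 Hiding one class inside the other

**Definition 1 (Hidden mass).** For $y\in\{+,-\}$, let $a_y$ be the largest $a\in[0,1]$ such that
$$q=(1-a)\,q'+a\,q''\qquad\text{for some } q,q'\in C_y,\ q''\in C_{-y}. \tag{1}$$
Set $\mathsf{floor}(\mathcal Q):=\min\{1/2,\max(a_+,a_-)\}$.

The maximum exists by compactness. Equation (1) says that a population of class $y$ can have the same annotation statistics as a population in which a fraction $a$ belongs to the other class.

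For example, take $l=2$ and $\eta=0.2$, and compare two groups of 49 instances.

- The first has 21 positives with rate $0$ and 28 positives with rate $0.2$.
- The second has 48 positives with rate $0.1$ and one negative with rate $0.2$.

In both groups, the probabilities of a negative label sum to $5.6$ and their squares sum to $1.12$. So the expected vote histograms agree, and $a_+\ge1/49$.

### 3.2 Efficient learners cannot find the hidden mass

Definition 1 ignores the features. With a linear ground truth, the features determine the hidden instances statistically. We show that this information cannot be extracted efficiently.

**Theorem 3.** *Let $\mathcal Q$ be a fixed noise model with positive floor, or the $l$-label model with fixed $\eta$ and $l=O(\log d)$. Fix $\varepsilon\in(0,1)$. Suppose that for all large $d$, on every admissible distribution with margin $1/d$, a learner achieves*
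$$\mathsf{err}(h)\le(1-\varepsilon)\,\mathsf{floor}(\mathcal Q)$$
*with probability at least $1/2$. Then:*

*(a) Under Assumption 1, the learner is not efficient.*

*(b) If it is an SQ learner, it makes more than $K$ queries or uses tolerance below $1/K$, where $K=\exp\big(\Omega(\log^2d/(\log\log d)^6)\big)$.*

One construction serves all noise models. It attaches a tag $z\in\{\pm1\}$ to each instance. We then draw the annotation from $q'$ or $q''$ according to the tag.

**Lemma 1.** *Fix $\varepsilon\in(0,1)$. Let $N$ be large, $J=\lceil\sqrt N\log^2N\rceil$, $a\in(0,1/2]$ and $\alpha=(1-\varepsilon)a$. There is a randomized procedure, running in time $N^{O(J)}$, that reads one pair $(u,b)$ and either rejects or outputs a tag $z$ and a unit vector $X$ of dimension at most $N^{8J}$. It accepts with probability $2N^{-2}$ on both null and planted pairs. Let $P_0$ and $P_s$ be the respective laws of an accepted output. Then, uniformly in $a$ and $s$:*

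*(i) Under $P_0$, every classifier has $\mathbb P[h(X)\ne z]\ge(1-o(1))\alpha$.*

*(ii) $P_s$ is within total variation $e^{-N^2/3}$ of a law $P_s'$ for which some linear classifier $f$ with margin $N^{-28J}$ satisfies*
$$\mathbb P[z=-1\mid X]=1\ \text{ if } f(X)=-1,\qquad \mathbb P[z=-1\mid X]\le a\ \text{ if } f(X)=+1,$$
*and $\mathbb P[z\ne f(X)]=o(\alpha)$.*

*(iii) For every $G$ with values in $[-1,1]$, the average over $s$ of $(\mathbb E_{P_s}G-\mathbb E_{P_0}G)^2$ is at most $N^72^{-N}$.*

The tags are themselves Massart labels with rate at most $a$. As a by-product, the noisy error $\eta$ of Diakonikolas et al. (2019) is optimal under LWE, including its constant.

## 4. Learning with Noisy Labels at the Floor

### 4.1 One-sided loss correction

Classical correction asks for a loss whose expectation *equals* the clean loss. With unknown rates this is usually impossible. A weaker requirement turns out to be the right one.

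**Definition 2.** Let $a\in[0,1)$. An *$a$-correction* is a function $\tilde\ell:\{\pm1\}\times O\to\mathbb R$ such that, for both predictions $y$,
$$0\le\mathbb E_{o\sim q}\,\tilde\ell(y,o)\le a\quad(q\in Q_y),\qquad \mathbb E_{o\sim q}\,\tilde\ell(y,o)\ge1\quad(q\in Q_{-y}). \tag{2}$$
Its *size* is $B:=\max_{y,o}|\tilde\ell(y,o)-a|$.

A wrong prediction may be overcharged by any amount. Only the charge for a correct prediction has to be small.

**Lemma 2.** *An $a$-correction exists for every $a\in(\max(a_+,a_-),1)$, and for no $a<\max(a_+,a_-)$.*

### 4.2 Training with the corrected loss

Minimizing the corrected loss over linear classifiers is a nonconvex problem. However, it suffices to bring the loss down to $a$, and a perceptron-type method does this. We use the reweighted update of Chandrasekaran et al. (2024). Start from $w_1=0$. On example $(x_t,o_t)$, put $\hat y_t=\operatorname{sign}\langle w_t,x_t\rangle$, with $\operatorname{sign}0=1$, and set
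$$w_{t+1}=w_t-\frac{1}{\gamma B\sqrt n}\cdot\frac{\tilde\ell(\hat y_t,o_t)-a}{1+|\langle w_t,x_t\rangle|}\,\hat y_tx_t. \tag{3}$$

**Theorem 4.** *Given an $a$-correction of size $B$, run (3) on $n$ examples from an admissible distribution with margin $\gamma$. A uniformly random iterate among $w_1,\dots,w_n$ has expected clean error at most $a+B/(\gamma\sqrt n)$.*

The bound does not involve $d$, so it also covers kernel models. With more computation, the margin is unnecessary.

**Theorem 5.** *Given an $a$-correction of size $B$, there is a learner that achieves $\mathsf{err}(h)\le a+\varepsilon$ with probability $1-\delta$ on every admissible distribution. Its running time is polynomial in $d$, $B$, $1/\varepsilon$, $\log(1/\delta)$ and the bit length.*

A coin flip has error $1/2$. So Lemma 2 and Theorem 5 give error $\mathsf{floor}(\mathcal Q)+\varepsilon$ for every fixed $\mathcal Q$ and $\varepsilon$. Together with Theorem 3, this proves Theorem 2.

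### 4.3 When can the noise be removed completely?

**Corollary 1.** *Under Assumption 1, the following are equivalent for a fixed noise model.*

1. *For every $\varepsilon>0$, some efficient learner guarantees error $\varepsilon$.*
2. *For both $y$, the affine hull of $Q_y$ is disjoint from $C_{-y}$.*
3. *A $0$-correction exists.*

*Suppose, for instance, that $e(x)$ takes values in a known set of $k$ rates below $1/2$. Then these conditions hold exactly when $l\ge k$, while an unbiased correction of the 0-1 loss exists exactly when $l\ge2k-1$.*

## 5. What Are $l$ Noisy Labels Worth?

### 5.1 The Chebyshev correction

Recall that $T_l(\cos\theta)=\cos l\theta$ and $T_l(\cosh\theta)=\cosh l\theta$. We allow the two classes to have different ranges of rates.

**Theorem 6.** *Suppose each instance has $l$ independent labels, and the rates of class $y$ range over an interval $[\eta_y-\Delta_y,\eta_y]$ with $\Delta_y>0$. Let $g:=1-\eta_+-\eta_->0$. Then*
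$$a_y=\frac{2}{1+T_l(1+2g/\Delta_y)}.$$
*In particular, the $l$-label model has floor $F_l(\eta)$. For that model, let $a=2/(1+T_l(2/\eta-3))$ and expand*
$$\frac a2\Big(1+T_l\big(2e/\eta-1\big)\Big)=\sum_{j=0}^l c_je^j .$$
*If $k$ of the $l$ labels differ from the prediction $y$, set*
$$\tilde\ell(y,o):=\sum_{j=0}^{k}c_j\binom kj\Big/\binom lj. \tag{4}$$
*This is an $a$-correction of size at most $10^l$.*

Theorems 3, 5 and 6 give the precise form of Theorem 1. **For fixed $\eta,\varepsilon$ and every $l=O(\log d)$, error $(1+\varepsilon)F_l(\eta)$ can be guaranteed efficiently, and under Assumption 1 error $(1-\varepsilon)F_l(\eta)$ cannot.** The general formula also locates the source of the difficulty. The floor tends to zero with the spreads $\Delta_y$ of the rates across instances, even when the rates themselves are high.

For $l=2$, the loss (4) at $k=0,1,2$ is proportional to
$$\eta^2,\qquad \eta^2-2\eta,\qquad(2-\eta)^2 .$$
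The middle value is negative. A split vote therefore moves (3) toward greater confidence in its current prediction.

### 5.2 Per-label losses and majority voting

The three treatments examined by Liu (2021) add one term for each noisy label. When no instance-specific rates are supplied, their population objectives and gradients are the same for every $l$. The other common practice is to replace the $l$ labels by their majority.

**Corollary 2.** *Fix $l$ and $\eta$.*

*(a) Consider SQ learners with polynomially many queries of inverse-polynomial tolerance, each of the form $\frac1l\sum_{j}G(x,\tilde y_j)$, where $\tilde y_1,\dots,\tilde y_l$ are the labels. They cannot guarantee any constant error below $F_1(\eta)$.*

*(b) Let $l$ be odd and $\eta_l:=\mathbb P[\mathrm{Bin}(l,\eta)>l/2]$. Under Assumption 1, the floor for efficient learners that see only $x$ and the majority label is $F_1(\eta_l)$.*

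At $\eta=0.3$ the floors are as follows.

| Use of the labels | $l=1$ | $l=3$ | $l=5$ |
|---|---|---|---|
| One at a time | 42.9% | 42.9% | 42.9% |
| Majority vote | 42.9% | 27.6% | 19.5% |
| Chebyshev correction | 42.9% | 1.07% | 0.021% |

For $\varepsilon<1/2$, the smallest $l$ with $F_l(\eta)\le\varepsilon$ is
$$\left\lceil\frac{\operatorname{arcosh}(2/\varepsilon-1)}{\operatorname{arcosh}(2/\eta-3)}\right\rceil .$$
For $\eta\ge1/4\ge\varepsilon$ this is $\Theta(\log(1/\varepsilon)/\sqrt{1-2\eta})$. By binomial tail bounds, majority voting needs $\Theta(\log(1/\varepsilon)/(1-2\eta)^2)$. **The optimal dependence on the noise gap is the fourth root of that of voting.** The saving is in labels *per instance*. The number of instances in Theorem 4 grows with $B^2$.

### 5.3 Instances repeated by sampling

In a long-tailed dataset, repeated labels arise because an instance happens to be drawn again. Let $\mathcal D$ be uniform on an unknown set of $M$ points. Draw $n$ instances independently, each with a single fresh noisy label.

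**Corollary 3.** *Fix $l\ge1$, $\eta$, $\varepsilon>0$, and $\theta$ with $1-\frac1l<\theta<1-\frac1{l+1}$. Let $M=d^A$ and $n=\lceil M^\theta\rceil$, with $d\to\infty$. If the integer constant $A$ is large enough, an efficient learner guarantees error $F_l(\eta)+\varepsilon$. Under Assumption 1, for every constant $A\ge1$, none guarantees error $F_l(\eta)-\varepsilon$.*

So **the efficient learning curve is a staircase**. It drops to $F_l(\eta)$ as $\theta$ passes $1-1/l$, the point where some instances begin to appear $l$ times. Throughout this range, almost every observed instance is still a singleton.

## 6. Takeaways and Conclusion

We determined the best clean error that efficient algorithms can guarantee for linear classifiers under any finite instance-dependent noise model. A suitable loss correction always attains it.

**Frequent instances.** Repeated labels are worth much more than their majority. The Chebyshev correction extracts their full worst-case value without estimating any instance's noise rate.

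**Long-tail instances.** A subpopulation whose members have at most $l$ labels can be forced to suffer error $F_l(\eta)$, even when a linear rule labels it perfectly. In the worst case, more instances do not help. More labels per instance do, by the amount given in Theorem 6.

# Appendix

Section A contains the proofs. Section B discusses what remains open.

## A. Proofs

### Proof for Lemma 1

Along the secret direction, each tag will be supported on a comb whose teeth widen away from the origin. Near the origin, where almost all the mass lies, the two combs are disjoint. Far from it, each negative tooth lies inside a positive tooth, so the true label can be constant there. Only $4J$ sign changes are then needed.

**Step 1: Parameters.** Put
$$\delta=\frac\varepsilon4,\qquad c=\frac\delta8,\qquad\lambda=\frac1{8J},\qquad\beta=N^{-2},\qquad\omega_0=\sqrt{\log N}.$$
Define
$$\rho(t)=\operatorname{dist}(t,\mathbb Z)-\lambda|t|,\qquad E=\{t\in[-J,J]:|\rho(t)|\le3\beta\}.$$
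The two tags use offsets $c_+=0$ and $c_-=c$, and frequency sets
$$I_+=[1-\lambda,1+\lambda],$$
$$I_-=\{r:\ |r-1|\le(1-\delta)\lambda,\ \ \operatorname{dist}(rt-c,\mathbb Z)>2\beta\ \text{ for all }t\in E\}.$$
These are explicit finite unions of intervals, and they do not depend on the secret.

We claim that
$$|I_-|\ge(1-2\delta)|I_+|. \tag{5}$$
Divide $[-J,J]$ into $4J$ intervals of length $1/2$. On each, $\rho$ is linear with slope at least $1/2$ in absolute value. So $E$ meets it in an interval of length at most $12\beta$. Fix a point $t_0$ of this piece of $E$. Any $r$ excluded by the piece satisfies $\operatorname{dist}(rt_0-c,\mathbb Z)\le26\beta$.

If $|t_0|\le c/4$, that distance is at least $c/2$, so nothing is excluded for large $N$. Otherwise $rt_0$ ranges over an interval of length at most $2\lambda J=1/4$. Only one integer is then relevant, and the excluded measure is at most $52\beta/|t_0|\le208\beta/c$. The total excluded measure is $O(J\beta)$, which is $o(\lambda)$ because $J^2\beta\to0$. This proves (5).

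**Step 2: The procedure.** Given $(u,b)$:

1. Choose $z=-1$ with probability $\alpha$, and $z=+1$ otherwise. Choose $r$ uniformly from $I_z$ and put $\omega=r\omega_0$.
2. Sample $v\in u+\mathbb Z^N$ with probability proportional to $\varphi_\omega(v)$, the density of $\mathcal N(0,\omega^2I)$. This is done coordinate by coordinate. Put $x=v/\omega$.
3. Accept if $\operatorname{dist}(b-c_z,\mathbb Z)\le\beta$.
4. Output $z$ and the vector $X$ of all monomials in $x$ of degree at most $4J$, scaled to unit length.

There are at most $(N+1)^{4J}\le N^{8J}$ monomials, and $X$ determines $x$. In both the null and the planted case, $b$ is marginally uniform. So the acceptance probability is $2\beta$ for every $z$ and $r$.

Given $r$, and before acceptance, $v$ has density $\varphi_\omega(v)/\sum_{k\in\mathbb Z^N}\varphi_\omega(v+k)$. By Poisson summation the denominator equals
$$\prod_{i=1}^N\Big(1+2\sum_{j\ge1}e^{-2\pi^2\omega^2j^2}\cos 2\pi jv_i\Big)=1\pm o(1),$$
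uniformly in $v$ and $r$. So $x$ has density $(1\pm o(1))\varphi_1(x)$, pointwise.

For null pairs, acceptance is independent of $x$. Hence $x$ has density $(1\pm o(1))\varphi_1$ under either tag. Any classifier then errs on the tag with probability at least $(1-o(1))\min(\alpha,1-\alpha)$. This proves (i).

**Step 3: The planted densities.** Replace $\xi$ by its law conditioned on $|\xi|\le\beta$. The acceptance probability remains $2\beta$, and the accepted law changes by at most $e^{-N^2/2}/\beta$ in total variation.

Put $t=\omega_0\langle x,s\rangle$. Since $s$ is integral, $b=rt+\xi\pmod1$. Let $Z=U-\xi$, where $U$ is independent and uniform on $[-\beta,\beta]$. Then $|Z|\le2\beta$. If $\kappa$ is the density of $Z$, the acceptance probability given $x,r,z$ is
$$2\beta\sum_{j\in\mathbb Z}\kappa(rt-c_z-j).$$
Integrate over $r$. An accepted $x$ with tag $z$ has density $(1\pm o(1))\varphi_1(x)g_z(t)$, where for $t\neq0$
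$$g_z(t)=\frac1{|I_z|\,|t|}\sum_{j\in\mathbb Z}\mathbb P\big[j+c_z+Z\in tI_z\big]. \tag{6}$$
We record four facts.

- **If $|t|>J$, then $g_-\le g_+/(1-2\delta)$.** Here $\delta\lambda|t|\ge c$, so $tI_--c\subseteq tI_+$. Compare (6) term by term and use (5).
- **If $|t|\le J$ and $\rho(t)<-3\beta$, the same inequality holds.** The integer $j$ nearest to $t$ satisfies $j+Z\in tI_+$ surely, so the sum for $g_+$ is at least $1$. The sum for $g_-$ is at most $1$, because $tI_-$ has diameter less than $1$.
- **If $t\in E$, then $g_-=0$.** This follows from the definition of $I_-$.
- **If $|t|\le J$ and $\rho(t)>2\beta$, then $g_+=0$.** Here $|j+Z-t|>\lambda|t|$ for every integer $j$.

Define $f=-1$ when $|t|\le J$ and $\rho(t)>2.5\beta$, and $f=+1$ otherwise. Where $f=-1$, the fourth fact forces $z=-1$. Where $f=+1$, the first three facts bound the conditional odds of $z=-1$ by
$$\frac{\alpha}{1-\alpha}\cdot\frac{1+o(1)}{1-2\delta}\ \le\ \frac a{1-a}\cdot\frac{(1-\varepsilon)(1+o(1))}{1-\varepsilon/2}\ \le\ \frac a{1-a}.$$
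This gives the two conditional statements in (ii).

**Step 4: The tag is almost always correct.** A positive tag is always correct. An accepted example with a negative tag satisfies $|rt-j-c|\le2\beta$ for some integer $j$. If also $|t|\le\delta J/4$, then
$$\rho(t)\ge c-2\lambda|t|-2\beta\ge\delta/16-2\beta>3\beta,$$
so $f=-1$. Under $\varphi_1$, the variable $t$ is Gaussian with variance $N\log N$. Therefore
$$\mathbb P\big[|t|>\delta J/4\ \big|\ z=-1,\ \text{accept}\big]\le\frac2\beta\exp\Big(-\frac{\delta^2\log^3N}{32}\Big)=o(1).$$
Thus $\mathbb P[z\ne f]=o(\alpha)$.

**Step 5: Linearity and margin.** Condition further on $\|x\|_\infty\le N$, and call the resulting law $P_s'$. The discarded probability is at most $2Ne^{-N^2/2}/\beta$. The law of $z$ given $x$ is unchanged, and $\mathbb P[z\ne f]$ grows by a factor of at most $1+o(1)$. The two truncations together cost at most $e^{-N^2/3}$ in total variation.

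On $[-J,J]$, the function $\rho$ is nonpositive at integers and at least $3/8$ at half-integers. So $\rho(t)=2.5\beta$ has exactly $4J$ solutions $t_1,\dots,t_{4J}$ there, and $f$ is the sign of
$$\Pi(t)=\prod_{i=1}^{4J}(t-t_i).$$
Both densities vanish where $|t|\le J$ and $2\beta<\rho\le3\beta$. Also, $\rho$ is 2-Lipschitz and $\rho(\pm J)=-1/8$. Hence almost surely $|t-t_i|\ge\beta/4$ for all $i$, which gives $|\Pi(t)|\ge N^{-12J}$.

As a polynomial in $x$, $\Pi$ has coefficient norm at most $(\omega_0N+J)^{4J}\le N^{8J}$. The unscaled monomial vector has norm at most $N^{4J}\cdot N^{4J}$. So $f$ is linear in $X$ with margin at least $N^{-28J}$, which completes (ii). Rounding $X$ at a scale well below the margin merges only points of equal true label, so finite precision preserves the conditional statements.

**Step 6: Statistical queries.** Let $\zeta$ be the density of the untruncated $\xi$ modulo $1$. It satisfies $\zeta\le N^3$. The planted pair has density $L_s(u,b)=\zeta(b-\langle u,s\rangle)$ relative to the null pair.

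The Fourier support of $L_s-1$ lies in $\{(-js,j):j\ne0\}$. These sets are disjoint for distinct $s$. So the functions $L_s-1$ are orthogonal, and each has squared norm at most $N^3$.

Let $\tilde G(u,b)$ be the expectation of $G\cdot\mathbf 1[\text{accept}]$ over the procedure's randomness. Then $|\tilde G|\le1$ and
$$\mathbb E_{P_s}G-\mathbb E_{P_0}G=\langle\tilde G,L_s-1\rangle/(2\beta).$$
By Bessel's inequality, the squares of these differences sum over $s$ to at most $N^3/(4\beta^2)\le N^7$. Dividing by $2^N$ proves (iii). ∎

### Proof for Theorem 3

Exchanging the classes if necessary, assume $a_+\ge a_-$. Let $a=\mathsf{floor}(\mathcal Q)\le a_+$, and let $q,q',q''$ witness (1) at $a_+$. For the $l$-label model, the proof of Theorem 6 gives these witnesses explicitly. There $a\ge1/\mathrm{poly}(d)$, since $T_l(v)\le(2v)^l$ for $v\ge1$.

Given $d$, take the largest $N$ with $N^{29J}\le d$. Then
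$$d=\exp\big(\Theta(\sqrt N\log^3N)\big),\qquad N=\Theta\big(\log^2d/(\log\log d)^6\big).$$
Apply Lemma 1 with $\varepsilon/3$ in place of $\varepsilon$, so that $\alpha=(1-\varepsilon/3)a$.

**Simulated examples.** From an output $(X,z)$, draw $o\sim q'$ if $z=+1$, and $o\sim q''$ if $z=-1$. Draw an independent index $\iota$ uniformly from $\{1,\dots,2^N\}$. The feature vector is $(X,2^{-N}\iota)/\sqrt2$, padded with zeros to dimension $d$. Under $P_s'$, the classifier $f$ has margin at least $1/d$.

Where $f=-1$, the annotation has law $q''\in C_-$. Where $f=+1$, its law is $(1-p)q'+pq''$ for some $p\le a_+$. This lies on the segment from $q'$ to $q$, and hence in $C_+$.

**Passing from $C_y$ to $Q_y$.** Admissibility requires a law in $Q_y$ itself, and this is the purpose of $\iota$. Each of $q,q',q''$ is a finite mixture of members of the appropriate set $Q_y$. So the conditional law above can be written as $\sum_j\pi_j(X)q^{(j)}$, with measurable weights supported on finitely many $q^{(j)}\in Q_{f(X)}$.

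Draw independent uniform seeds $U_1,\dots,U_{2^N}\in[0,1]$. At the point $(X,\iota)$, use the law $q^{(j)}$, where $j$ is the $U_\iota$-quantile of $\pi(X)$. Every choice of seeds gives an admissible distribution, with the same feature marginal and the same $f$. We call these the *hard distributions*. They have two properties.

- Averaged over the seeds, $n$ examples from a hard distribution are within total variation $n^22^{-N}$ of $n$ examples simulated from $P_s'$. Indeed, the two laws agree when the indices are distinct.
- The expectation of a fixed query is an average of $2^N$ independent terms in $[-1,1]$. Its mean over the seeds is the expectation under simulation from $P_s'$.

**(a)** Suppose the learner is efficient. Run it, within its time bound, on examples simulated from the given LWE pairs. Then estimate the probability that its classifier disagrees with the tag, using $\mathrm{poly}(d)$ fresh examples.

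For null pairs, this probability is at least $(1-\varepsilon/3-o(1))a$ by Lemma 1(i). For planted pairs, Lemma 1(ii) and the first property show that the learner succeeds with probability at least $1/2-o(1)$. When it succeeds, the tag error is at most $(1-\varepsilon+o(1))a$.

Thresholding the estimate at $(1-2\varepsilon/3)a$ therefore has advantage at least $1/2-o(1)$. The running time is $\mathrm{poly}(d)\le\exp(N^{0.6})$. Taking $d=N^{29J}$ covers every large $N$, which contradicts Assumption 1.

**(b)** Let $\tau=2^{-N/4}$. Suppose the learner makes at most $1/\tau$ queries, each of tolerance at least $\tau$. Fix its random coins, and answer each query by its expectation under simulation from $P_0$. This determines the queries and the output $h$ independently of $s$ and the seeds. Add the tag error of $h$ to the list of queries.

Choose $s$ and the seeds at random. For each function on the list:

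- Passing from $P_0$ to $P_s$ changes its expectation by more than $\tau/3$ with probability at most $9N^72^{-N/2}$, by Lemma 1(iii).
- Passing from $P_s$ to $P_s'$ changes it by at most $2e^{-N^2/3}\le\tau/3$.
- For the learner's own queries, passing to the hard distribution changes it by more than $\tau/3$ with probability at most $2\exp(-2^N\tau^2/18)$, by Hoeffding's inequality.

By a union bound, with probability $1-o(1)$ all the answers are valid and
$$\mathsf{err}(h)\ge(1-o(1))\alpha-\tau-o(\alpha)>(1-\varepsilon)a .$$
Now average over the coins. On some hard distribution, the learner fails with probability $1-o(1)$ against the oracle that gives these answers whenever they are valid. This proves (b) with $K=2^{N/4}$. ∎

### Proof for Lemma 2

Write $\phi(q)=\mathbb E_{o\sim q}\phi(o)$. Fix $y$ and $a\in(a_y,1)$. The compact convex sets $C_y$ and $(1-a)C_y+aC_{-y}$ are disjoint, so some $\phi:O\to\mathbb R$ separates them strictly. After adding a constant to $\phi$, we have
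$$\max_{C_y}\phi=0,\qquad(1-a)\min_{C_y}\phi+a\min_{C_{-y}}\phi>0 .$$
It follows that $\min_{C_{-y}}\phi>0$. Rescale $\phi$ so that this minimum equals $1-a$. The inequality then gives $\min_{C_y}\phi>-a$. So $\tilde\ell(y,\cdot)=\phi+a$ satisfies (2).

Conversely, the inequalities (2) extend to convex hulls. Take the expectation of $\tilde\ell(y,\cdot)$ on both sides of (1) at $a_y$. This gives $a\ge(1-a_y)\cdot0+a_y\cdot1$. ∎

### Proof for Theorem 4

Let $\psi=\tilde\ell-a$ and $\bar\psi(y,x)=\mathbb E[\psi(y,o)\mid x]$. By (2),
$$\bar\psi(y,x)\le0\ \text{ if }y=f(x),\qquad\bar\psi(y,x)\ge0\ \text{ if }y\ne f(x), \tag{7}$$
$$\bar\psi(y,x)\ge\mathbf 1[y\ne f(x)]-a. \tag{8}$$
Put $v=w^*/\gamma$, so that $f(x)\langle v,x\rangle\ge1$. Write (3) as $w_{t+1}=w_t-\nu G_t$, with $\nu=1/(\gamma B\sqrt n)$ and $\|G_t\|\le B$. Expanding $\|w_{t+1}-v\|^2$ and summing over $t$ gives
$$\sum_{t=1}^n\langle G_t,w_t-v\rangle\le\frac{\|v\|^2}{2\nu}+\frac{\nu nB^2}2=\frac{B\sqrt n}\gamma .$$
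On the other hand,
$$\langle G_t,w_t-v\rangle=\psi(\hat y_t,o_t)-\psi(\hat y_t,o_t)\,\frac{1+\hat y_t\langle v,x_t\rangle}{1+|\langle w_t,x_t\rangle|}.$$
The fraction is positive when $\hat y_t=f(x_t)$, and nonpositive otherwise. By (7), the subtracted term has nonpositive expectation given $w_t$ and $x_t$. By (8),
$$\mathbb E\langle G_t,w_t-v\rangle\ge\mathbb E\,\mathsf{err}(\operatorname{sign}\langle w_t,\cdot\rangle)-a.$$
Summing over $t$ and dividing by $n$ completes the proof. ∎

### Proof for Theorem 5

We use the approximate Forster decomposition of Diakonikolas et al. (2023).

> Given a finite multiset $S$ of nonzero points in $\mathbb R^d$, a randomized polynomial-time algorithm finds, with high probability, a subspace $V$ of dimension $k\ge1$ and a linear bijection $\Lambda:V\to\mathbb R^k$ with the following properties. The subspace contains at least a $k/d$ fraction of $S$. The unit vectors $\hat x=\Lambda x/\|\Lambda x\|$, for $x\in S\cap V$, have second-moment matrix at least $I/(2k)$.

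The learner builds a decision list. Let $W$ be the region not yet classified, initially the whole space. In each round, estimate $\mathcal D(W)$ to within $\varepsilon/8$, and stop if the estimate is at most $3\varepsilon/8$. Otherwise $\mathcal D(W)\ge\varepsilon/4$, so we can sample efficiently from the conditional law $\mathcal D_W$. Conditioning on $W$ preserves admissibility.

**Every candidate covers a large region.** Apply the decomposition to a sample $S$ from $\mathcal D_W$. For $\|w\|\ge1$, define
$$R_w=\Big\{x\in W\cap V:\ |\langle w,\hat x\rangle|\ge\frac1{2\sqrt k}\Big\},\qquad h_w(x)=\operatorname{sign}\langle w,\hat x\rangle .$$
For a unit vector $w$, the quantity $\langle w,\hat x\rangle^2$ is at most $1$ and has mean at least $1/(2k)$ on $S\cap V$. So $R_w$ contains at least a $1/(4k)$ fraction of $S\cap V$, and hence a $1/(4d)$ fraction of $S$. Lengthening $w$ only enlarges $R_w$.

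Within $W$, each such region is defined by two quadratic inequalities. So these regions, over all $V,\Lambda,w$, form a class of VC dimension $O(d^2)$. By uniform convergence, a sample of polynomial size ensures $\mathcal D_W(R_w)\ge1/(8d)$ for all $\|w\|\ge1$.

**Some candidate has small corrected loss.** Define
$$\Psi(w)=\mathbb E_{\mathcal D_W}\big[\mathbf 1[x\in R_w]\,\psi(h_w(x),o)\big].$$
On $V$ we have $f(x)=\operatorname{sign}\langle v,\hat x\rangle$ for some $v$ with $\|v\|_\infty=1$. Thus $v$ lies on one of the $2k$ facets of $[-1,1]^k$. Each facet is convex, has diameter at most $2\sqrt k$, and consists of vectors of norm at least $1$.

On each facet, run $n$ steps of projected online gradient descent on fresh examples from $\mathcal D_W$, using the vectors
$$G=\mathbf 1[x\in R_w]\,\psi(h_w(x),o)\,\frac{\hat x}{\langle w,\hat x\rangle},\qquad\|G\|\le2\sqrt kB .$$
On the facet containing $v$, the telescoping argument of Theorem 4 with step size $1/(B\sqrt n)$ gives $\sum_t\langle G_t,w_t-v\rangle\le4kB\sqrt n$. Also,
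$$\langle G,w-v\rangle=\mathbf 1[x\in R_w]\,\psi(h_w(x),o)\Big(1-\frac{\langle v,\hat x\rangle}{\langle w,\hat x\rangle}\Big).$$
The ratio is positive exactly when $h_w(x)=f(x)$. By (7), the expectation of this expression given $w$ is at least $\Psi(w)$. Each term is bounded by $4kB$ in absolute value. So Azuma's inequality gives, with probability $1-\delta'$,
$$\min_t\Psi(w_t)\le O\big(dB\sqrt{\log(2/\delta')/n}\big).$$

The function $\Psi$ can be estimated from noisy examples. Take $n$ polynomially large, and select the best iterate over all facets on a fresh sample. This yields $w$ with $\Psi(w)\le\varepsilon/(16d)$. By (8),
$$\mathcal D_W\big(R_w\cap\{h_w\ne f\}\big)\le a\,\mathcal D_W(R_w)+\Psi(w)\le(a+\varepsilon/2)\,\mathcal D_W(R_w).$$
Predict with $h_w$ on $R_w$, and remove $R_w$ from $W$.

**Conclusion.** Each round multiplies $\mathcal D(W)$ by at most $1-1/(8d)$. So there are $O(d\log(4/\varepsilon))$ rounds. The classified regions contribute error at most $a+\varepsilon/2$, and the remaining region has mass at most $\varepsilon/2$. Dividing the failure probability $\delta$ among the steps completes the proof. ∎

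### Proof for Corollary 1

If condition 2 fails, take $q''\in C_{-y}$ in the affine hull of $Q_y$, and take $q'$ in the relative interior of $C_y$. Then $(1-a)q'+aq''\in C_y$ for small $a>0$. So the floor is positive, and condition 1 fails by Theorem 3.

If condition 2 holds, strictly separate the closed affine hull of $Q_y$ from the compact convex set $C_{-y}$. A linear functional that is bounded on one side on an affine set is constant on it. Shifting and scaling the functional gives (2) with $a=0$, which is condition 3. Condition 3 implies condition 1 by Theorem 5.

For the last statement, the expectations of functions of a $\mathrm{Bin}(l,e)$ variable are exactly the polynomials in $e$ of degree at most $l$. Let the rates be $e_1,\dots,e_k$. A $0$-correction corresponds to a polynomial that vanishes at each $e_i$ and is at least $1$ at each $1-e_i$. This requires degree at least $k$, and a multiple of $\prod_i(e-e_i)$ works.

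An unbiased correction must instead equal $1$ at each $1-e_i$. By Rolle's theorem its derivative has at least $2k-2$ zeros, so its degree is at least $2k-1$. Interpolation achieves that degree. ∎

### Proof for Theorem 6

Fix $y$, and let $e$ denote the probability that a single label differs from $y$. For class $y$, it ranges over $[\eta_y-\Delta_y,\eta_y]$. For class $-y$, its smallest value is $e^*=1-\eta_{-y}=\eta_y+g$. Let $\mu$ be the increasing affine map from $[\eta_y-\Delta_y,\eta_y]$ onto $[-1,1]$. Put
$$T=T_l(\mu(e^*))=T_l(1+2g/\Delta_y),\qquad a=\frac2{1+T}.$$

**Upper bound on $a_y$.** The polynomial $\frac a2(1+T_l(\mu(e)))$ lies in $[0,a]$ on the interval of class $y$. It is at least $1$ for $e\ge e^*$, because $T_l$ increases on $[1,\infty)$. For $k\sim\mathrm{Bin}(l,e)$ we have $\mathbb E\binom kj=\binom lje^j$. So replacing each power $e^j$ by $\binom kj/\binom lj$ gives a loss that satisfies (2) for the prediction $y$. The converse argument in Lemma 2 then gives $a_y\le a$.

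**Lower bound on $a_y$.** Let $e_0>\dots>e_l$ satisfy $\mu(e_i)=\cos(i\pi/l)$, so that $T_l(\mu(e_i))=(-1)^i$. The Lagrange coefficients
$$b_i=\prod_{j\ne i}\frac{e^*-e_j}{e_i-e_j}$$
have signs $(-1)^i$. They satisfy $p(e^*)=\sum_ib_ip(e_i)$ for every polynomial $p$ of degree at most $l$. Taking $p=1$ and $p=T_l\circ\mu$ gives $\sum_ib_i=1$ and $\sum_i|b_i|=T$.

Binomial probabilities are polynomials of degree $l$ in $e$. Therefore
$$\sum_{i\text{ even}}b_i\,\mathrm{Bin}(l,e_i)=\sum_{i\text{ odd}}|b_i|\,\mathrm{Bin}(l,e_i)+\mathrm{Bin}(l,e^*).$$
Both sides have total mass $(1+T)/2=1/a$. Multiplying by $a$ gives (1), so $a_y\ge a$.

**The $l$-label model.** Here $\Delta_y=\eta$ and $g=1-2\eta$, so $1+2g/\Delta_y=2/\eta-3=:v$. The loss constructed above is (4).

It remains to bound its size. All roots of $T_l(2e/\eta-1)$ are positive, so its coefficients alternate in sign. Their absolute values sum to its absolute value at $e=-1$, which is $T_l(v+4)$. Since $\binom kj/\binom lj\le1$,
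$$B\le\frac{1+T_l(v+4)}{1+T_l(v)}\le\exp\big(l(\operatorname{arcosh}(v+4)-\operatorname{arcosh}v)\big)\le(5+\sqrt{24})^l\le10^l .$$
The third inequality uses $v\ge1$ and the concavity of $\operatorname{arcosh}$. ∎

### Proof for Corollary 2

(a) The expectation of $\frac1l\sum_jG(x,\tilde y_j)$ equals that of $G(x,\tilde y_1)$. So the learner is also an SQ learner for the one-label model, and Theorem 3(b) applies.

(b) The map $e\mapsto\mathbb P[\mathrm{Bin}(l,e)>l/2]$ is a continuous increasing bijection from $[0,\eta]$ to $[0,\eta_l]$. So the possible laws of an instance and its majority label are exactly those of the one-label model with bound $\eta_l$. Apply Theorems 3, 5 and 6 to that model. ∎

### Proof for Corollary 3

**Upper bound.** The expected number of instances drawn at least $l$ times is
$$M\cdot\mathbb P[\mathrm{Bin}(n,1/M)\ge l]=(1+o(1))\,M^{1-l(1-\theta)}/l!,$$
and the exponent is positive. Multinomial counts are negatively associated, so the variance of this number is at most its mean.

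For fixed accuracy and confidence $0.9$, the learner of Theorem 5 uses $n_0=\mathrm{poly}(d)$ examples. Choose $A$ so that $n_0=o(M^{1-l(1-\theta)})$ and $n_0^2=o(M)$. With probability $1-o(1)$, at least $n_0$ instances appear $l$ or more times. Select $n_0$ of them at random, and keep the first $l$ labels of each.

By symmetry, these instances form a uniform sample without replacement. So they are within total variation $n_0^2/M$ of independent examples from the $l$-label model. Theorems 5 and 6 now apply. If $F_l(\eta)=1/2$, a coin flip suffices.

**Lower bound.** Draw $M$ examples, each with $l$ labels, from a hard distribution in the proof of Theorem 3. Their instances are distinct with probability at least $1-M^22^{-N}=1-o(1)$. Use them as the support, and draw $n$ indices uniformly from it.

Some index occurs more than $l$ times with probability at most $n^{l+1}/M^l=o(1)$. Outside that event, the available labels simulate the learner's sample exactly.

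The learner's output is independent of the support points that were not drawn, and these are all but an $o(1)$ fraction of the support. By Hoeffding's inequality, its error on the support is within $o(1)$ of its error on the hard distribution, with probability $1-o(1)$.

A guarantee of $F_l(\eta)-\varepsilon$ would thus give error at most $F_l(\eta)-\varepsilon/2$ on every hard distribution, with probability $2/3-o(1)$. The proof of Theorem 3(a) rules this out. ∎

## B. Discussion

**More classes.** The lower bound applies to multiclass linear classifiers, by restricting attention to two classes. We do not have a matching multiclass algorithm.

**Running time below the floor.** The SQ lower bound is quasi-polynomial in $d$. We do not know whether quasi-polynomial time suffices to pass the floor.

**Sample size at the floor.** The bound $B\le10^l$ makes the algorithms polynomial for $l=O(\log d)$. We have not determined the optimal trade-off between the number of instances, the number of labels per instance, and the distance to the floor.

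**Benign features.** The floor is a worst case over feature distributions and noise patterns. Assumptions on either can lower it.
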